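\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Envy}{\mathrm{Envy}}

\title{A Square-Root Law for the Efficiency-Envy Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner divides a distribution of items among $n$ recipients with fixed
quotas, and may tolerate envy up to $\epsilon$. We determine how much this
tolerance can be worth. If values lie in $[0,1]$ and every valuation has spread
at least $\sigma$, the largest possible welfare gain over the best envy-free
policy is $\Theta(\min\{1,\sqrt{\epsilon/\sigma},\,n\epsilon/\sigma\})$. The
efficiency-envy curve therefore has a modulus of continuity that is independent
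of the number of recipients and of their quotas. For an individual recipient the
answer is different: with equal quotas and $\epsilon/\sigma\ge 1/n$, it is
$\Theta(\min\{1,\sqrt{(\epsilon/\sigma)\log n}\})$. Both upper bounds come from
a transformation that removes envy exactly, uses no money, discards no items and
keeps every quota. It only needs envy to be small on average. As applications,
we learn near-optimal policies that meet all constraints exactly in expectation,
with no assumption on dual variables, and we convert approximately Bayesian
incentive compatible allocation mechanisms into exact ones without payments.
\end{abstract}

\section{Introduction}

We study the allocation model of Yin and Kroer~\cite{yk}. A pool of items,
described by a probability distribution, is divided among $n$ recipients.
Recipient $i$ must receive a fraction $p_i$ of the pool, and her envy must stay
within a budget set by the planner. Their motivating example is blood donor
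matching~\cite{blood}, where the items are potential donors and the recipients
are blood banks. No money changes hands.

The reason to offer an envy budget is that it buys welfare. Yin and Kroer
describe the optimal policy for each budget and plot the resulting trade-off on
two data sets. This leaves a basic question open: \emph{how much welfare can a
small envy budget buy?} The slope of the curve is given by the dual multipliers
of the envy constraints, and their analysis takes a bound on these multipliers
as an assumption. There is good reason for concern. If recipient $1$ envies
recipient $2$ by $\epsilon$, who envies recipient $3$ by $\epsilon$, and so on,
then compensating everyone takes subsidies of order $n\epsilon$. It is thus
conceivable that, in a large market, an imperceptible budget is worth a constant
amount of welfare. Any error in estimating the valuations acts like such a
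budget, so the optimal envy-free welfare would then be unstable as well.

We show that this cannot happen unless some recipients are nearly indifferent
among all the items. Let $\sigma$ be a lower bound on the \emph{spread} of each
valuation, which is half its mean absolute deviation. Our contributions are as
follows.
\begin{enumerate}
\item We transform any policy into one that meets given envy budgets exactly.
The average relative loss in utility is at most $6\sqrt{\bar\eta}$, where
$\bar\eta$ is the average relative violation of the budgets. This holds for
every $n$, all quotas and every distribution, and it also holds for classical
cake cutting.
\item We show that a budget $\epsilon$ is worth
$\Theta(\min\{1,\sqrt{\epsilon/\sigma},n\epsilon/\sigma\})$ in welfare in the
worst case. The order is tight in all three parameters at once.
\item We show that individual recipients are more sensitive than welfare is.
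With equal quotas, a budget is guaranteed to be negligible for every recipient
if and only if $\epsilon/\sigma=o(1/\log n)$.
\item We apply the transformation to the two other questions raised
in~\cite{yk}. For learning, we obtain a guarantee on the welfare and feasibility
of the learned policy itself. For incentives, we make any approximately Bayesian
incentive compatible mechanism exact, with a square-root loss that depends
neither on $n$ nor on the number of types.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:repair} presents
the transformation, and Section~\ref{sec:curve} gives the tight bounds on the
trade-off. Sections~\ref{sec:learning} and~\ref{sec:incentives} contain the two
applications. Complete proofs are in the appendix.

\section{Literature Review}

\paragraph{Envy-Constrained Optimal Transport.}
Yin and Kroer~\cite{yk} formulate the problem as semi-discrete optimal transport
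with side constraints. They give a stochastic gradient method and a sample
complexity bound, both for the dual objective. The latter assumes that the
optimal dual variables are bounded. They do not bound how the optimum varies
with the budget.

\paragraph{Fair Division.}
The price of envy-freeness~\cite{ckkk} compares the two ends of the trade-off
curve. Our concern is its behavior between nearby budgets. Approximate
envy-freeness is a common output of algorithms, for example in
welfare-maximizing cake cutting~\cite{cohler} and in matching markets~\cite{tv}.
Garg, Tao and V\'egh~\cite{gtv} compute an exactly envy-free assignment within a
constant factor of Pareto efficiency. When money is available, envy can be
removed by subsidies read off from longest paths in the envy graph~\cite{hs},
and the welfare consequences are studied in~\cite{nsv}. We know of no earlier
bound, independent of $n$ and vanishing with the envy, on the cost of making an
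arbitrary approximately envy-free allocation exact without money.

\paragraph{Approximate Incentive Compatibility.}
The closest technical precedents are in mechanism design with payments. A
rounding argument attributed to Nisan turns an $\epsilon$-incentive compatible
selling mechanism into an exact one and loses $O(\sqrt\epsilon)$ in revenue;
see~\cite{bbc} for an account and for refinements. Extensions to many
agents~\cite{dw,cai} let each type buy the outcome of a surrogate type at market
prices, an idea due to~\cite{hkm,bh}. A welfare-preserving transformation is
given in~\cite{conitzer}. We borrow both the surrogate market and the balancing
of $\rho$ against $\epsilon/\rho$. All of these constructions rely on payments.
Without payments, one can mix in a strictly truthful mechanism~\cite{nst}, but
the loss then depends on a gap separating different types.

\paragraph{Markets without Money.}
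Artificial prices go back to Hylland and Zeckhauser~\cite{hz}, and assignment
markets in which prices enter utilities nonlinearly are studied by Demange and
Gale~\cite{dg}. Cole, Gkatzelis and Goel~\cite{cgg} charge agents by withholding
part of their bundles. Balancing an allocation by subtracting the average of the
agents' choices is the form taken by pairwise exchange mechanisms~\cite{sp}. Our
market combines these devices with a reward, paid in items, that takes the place
of money.

\subsection{Background}
We use Kakutani's theorem: a correspondence from a nonempty compact convex subset
of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a
fixed point. We also use a standard consequence of Bernstein's inequality.

\begin{proposition}[{\cite[Chapter 2]{blm}}]\label{prop:bernstein}
Let $f_1,\dots,f_N$ take values in $[0,A]$ and have second moments at most $V$.
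Let $\hat\E$ be the average over $m$ independent samples. Then
\[
\E\max_k|\hat\E f_k-\E f_k|
=O\Big(\sqrt{V\log(2N)/m}+A\log(2N)/m\Big).
\]
\end{proposition}

\section{Problem Formulation}\label{sec:model}

Items are drawn from a probability space $(\Omega,\alpha)$. There are $n\ge2$
recipients. Recipient $i$ has a quota $p_i>0$, where $\sum_ip_i=1$, and a
nonnegative integrable valuation $v_i$ that is not almost surely constant. We
write $p_{\min}=\min_ip_i$. A \emph{policy} is a tuple $x=(x_1,\dots,x_n)$ of
measurable functions on $\Omega$ with
\begin{equation}\label{eq:policy}
x_j\ge0,\qquad \sum_jp_jx_j=1,\qquad \E[x_j]=1 .
\end{equation}
Item $\omega$ goes to recipient $j$ with probability $p_jx_j(\omega)$, and the
last condition says that her quota is met. We call $x_j$ her \emph{bundle}.
Define
\[
u_{ij}(x)=\E[v_ix_j],\qquad W(x)=\sum_ip_iu_{ii}(x),\qquad
\Envy_i(x)=\max_ju_{ij}(x)-u_{ii}(x).
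\]
Thus $\Envy_i$ is envy per item received. It is the envy of~\cite{yk} divided by
$p_i$, which is the normalization used in their experiments. For a vector of
budgets $\lambda\ge0$, the planner's problem is
\begin{equation}\label{eq:opt}
\OPT(\lambda)=\sup\{W(x): x\text{ is a policy and }
\Envy_i(x)\le\lambda_i\text{ for all }i\}.
\end{equation}
A scalar budget stands for the vector with all coordinates equal to it. The
uniform lottery $x_j\equiv1$ is always feasible, and gives recipient $i$ the
utility $o_i=\E[v_i]$.

Scaling down a valuation makes its owner's envy small without changing the set
of envy-free policies. Envy must therefore be compared with some measure of how
much the recipient cares. We define her \emph{spread} as
\[
\sigma_i=\E[(v_i-o_i)^+]=\tfrac12\E|v_i-o_i|>0 .
\]
Given a policy $x$ and budgets $\lambda$, her \emph{relative violation} is
\begin{equation}\label{eq:eta}
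\eta_i=\frac{(\Envy_i(x)-\lambda_i)^+}{\sigma_i+\max_ju_{ij}(x)-o_i}.
\end{equation}
The denominator is at least $\sigma_i$, because $\sum_jp_ju_{ij}=o_i$. We write
$\bar\eta=\sum_ip_i\eta_i$ and $\eta_{\max}=\max_i\eta_i$.

\section{Removing Envy}\label{sec:repair}

Our main theorem says that a policy that nearly meets its budgets can be made to
meet them exactly, at a small cost.

\begin{theorem}\label{thm:repair}
Let $x$ be any policy and let $\lambda\ge0$. For each of the three bounds below,
there are a policy $x'$ and numbers $\ell_i\in[0,1]$ satisfying that bound, such
that
\[
\Envy_i(x')\le\lambda_i\quad\text{and}\quad
u_{ii}(x')\ge(1-\ell_i)\,u_{ii}(x)\qquad\text{for all }i.
\]
\begin{enumerate}
\item[(a)] $\sum_ip_i\ell_i\le6\sqrt{\bar\eta}$.
\item[(b)] $\max_i\ell_i\le4\sqrt{\eta_{\max}\log_2(1/p_{\min})}$.
\item[(c)] $\max_i\ell_i\le5\sum_i\eta_i$.
\end{enumerate}
\end{theorem}

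The construction has three parts. The first is a substitute for money. Define
the \emph{reward} of recipient $i$ as
$z_i=\one[v_i>o_i]-\alpha(v_i>o_i)$. Adding it to her bundle shifts mass toward
her above-average items. It satisfies
\begin{equation}\label{eq:reward}
|z_i|\le1,\qquad \E[z_i]=0,\qquad
\E[v_iz_k]\le\sigma_i=\E[v_iz_i]\quad\text{for all }i,k,
\end{equation}
since $\E[v_iz_k]=\E[(v_i-o_i)\one[v_k>o_k]]$. So a reward leaves the quota
intact, and nobody prefers a unit of someone else's reward to a unit of her own.

The second part is a market in which the recipients buy the bundles of $x$. An
unpopular bundle comes with $\rho$ units of the buyer's reward. As its price
rises, the reward is withdrawn and the bundle is diluted slightly with the
uniform lottery. Heavy dilution starts only when the reward is gone. In the next
lemma, $\theta_j$ is the undiluted share of bundle $j$, $b_j$ is the reward
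attached to it, and $q_{ij}$ is the probability that $i$ buys it. The parameter
$\kappa$ inflates the supply. We state the lemma for a general matrix because we
use it again in Section~\ref{sec:incentives}.

\begin{lemma}\label{lem:market}
Let $p$ be a positive probability vector and $w$ a real square matrix with
$M_i:=\max_jw_{ij}\ge0$. Let $\sigma_i>0$, $\lambda_i\ge0$, and
$\eta_i=(M_i-w_{ii}-\lambda_i)^+/(\sigma_i+M_i)$. For every $\rho\in(0,1)$ and
$\kappa\ge1$ there are $\theta_j\in[0,1]$, $b_j\in[0,\rho]$ and a row-stochastic
matrix $q$ with the following properties, where $D_j=\sum_ip_iq_{ij}$ and
$\beta=\sum_jD_j(1-\theta_j)$.
\begin{enumerate}
\item[(i)] If $q_{ij}>0$, then $j$ maximizes the score
$S_{ij}=\theta_j(w_{ij}+\lambda_i\one[j=i])+b_j\sigma_i$.
\item[(ii)] $\theta_jD_j\le\kappa p_j$ for all $j$.
\item[(iii)] If $\kappa=1$, then
$\sum_jp_j(1-\theta_j)\le\beta\le\rho+\bar\eta/\rho$.
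\item[(iv)] If $\sum_i\eta_i<\rho$, or if $\eta_{\max}>0$ and
$\kappa^{\rho/\eta_{\max}}p_{\min}>1$, then $\theta_j\ge1-\rho$ for all $j$.
\end{enumerate}
\end{lemma}

Property (iii) is where the dependence on $n$ disappears. A recipient gives up
at most $\eta_i$ units of reward in order to leave her own bundle. Each unit of
excess demand at a heavily diluted bundle has come, along some chain of moves,
from a bundle with the full reward $\rho$. The total excess demand at such
bundles is therefore at most $\bar\eta/\rho$, however long the chains are.

The third part restores feasibility. The market leaves some items over and
overdraws others. We spread this imbalance equally over all bundles, which does
not affect envy.

\paragraph{Classical cake cutting.}
The proof also covers divisible goods with entitlements $p_i$ and no quotas.
Drop the condition $\E[x_j]=1$ from~\eqref{eq:policy}, take $z_i\equiv1$, and
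replace $\sigma_i$ by $o_i$. The only part of~\eqref{eq:reward} that fails is
$\E[z_i]=0$, which is used only for the quotas. The denominator
in~\eqref{eq:eta} becomes $\max_ju_{ij}$. Hence any division with
$u_{ii}\ge(1-\epsilon)u_{ij}$ for all $i,j$ can be replaced by a complete,
exactly envy-free division with average relative loss at most $6\sqrt\epsilon$.

\section{The Trade-Off Curve}\label{sec:curve}

From now on, values lie in $[0,1]$. We call an instance
\emph{$\sigma$-spread} if $\sigma_i\ge\sigma>0$ for all $i$.

\begin{theorem}\label{thm:welfare}
Let $\epsilon>0$ and $\eta=\epsilon/\sigma$. For every $\sigma$-spread instance
and all budgets $\lambda\ge0$,
\[
\OPT(\lambda+\epsilon)-\OPT(\lambda)\le\min\{1,\;6\sqrt\eta,\;5n\eta\}.
\]
Conversely, there is an absolute constant $c>0$ such that for all $n\ge6$,
$\sigma\le1/1440$ and $\epsilon>0$, some $\sigma$-spread instance with $n$ equal
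quotas has
\[
\OPT(\epsilon)-\OPT(0)\ge c\min\{1,\;\sqrt\eta,\;n\eta\}.
\]
\end{theorem}

The worst case has three regimes. The gain is linear in the budget while
$\eta\le n^{-2}$. It then follows a square root that does not involve $n$. It
becomes constant only when the budget is comparable to some recipient's spread.

Welfare is an average, and it can hide a large loss to a few recipients. A
planner who tightens the budget may want to promise that no blood bank is hurt
by much. The next theorem says when she can.

\begin{theorem}\label{thm:individual}
Let $\epsilon>0$ and $\eta=\epsilon/\sigma$, and suppose that quotas are equal.
In every $\sigma$-spread instance, for every policy $x$ with envy at most
$\epsilon$, some envy-free policy $x'$ has
\[
u_{ii}(x')\ge\big(1-4\sqrt{\eta\log_2n}\big)\,u_{ii}(x)\qquad\text{for all }i.
\]
Conversely, there is an absolute constant $c>0$ such that for all $n\ge6$,
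$\sigma\le1/1440$ and $\eta\ge1/n$, there are a $\sigma$-spread instance and a
policy $x$ with envy at most $\epsilon$ for which the following holds. Under
every envy-free policy $x'$, some recipient $i$ with $u_{ii}(x)=1$ has
\[
u_{ii}(x')\le1-c\min\big\{1,\sqrt{\eta\log n}\big\}.
\]
\end{theorem}

At $\eta=1/\log n$, the budget has a vanishing effect on welfare, yet it can
account for a constant fraction of some recipient's utility.

Both lower bounds use a chain of groups, each of which slightly envies the next.
As in classical screening~\cite{mr}, we add up the constraints between
neighbors. The valuations are chosen so that the interior terms are bounded by a
linear function of the total supply, which no reallocation can change. The
accumulated envy then has to be paid for by the last group. Groups of equal size
give Theorem~\ref{thm:welfare}, and geometrically shrinking groups give
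Theorem~\ref{thm:individual}.

\section{Learning from Samples}\label{sec:learning}

Suppose that $\alpha$ is known only through samples. The guarantee in~\cite{yk}
concerns the dual objective and involves a problem-dependent bound on the
multipliers. Theorem~\ref{thm:repair}(a) shows that large multipliers on the
envy constraints are never needed to approximate the optimal value. Since
$6\sqrt{\bar\eta}-R\bar\eta\le9/R$, we have, for every $R>0$,
\[
\OPT(\lambda)\le\sup_x\Big\{W(x)-R\sum_i\frac{p_i}{\sigma_i}
(\Envy_i(x)-\lambda_i)^+\Big\}\le\OPT(\lambda)+\frac9R .
\]

We can also give a guarantee for the policy itself. Consider the following rule.
To allocate an item, pool it with $m-1$ independent samples.
Solve~\eqref{eq:opt} for the empirical distribution of these $m$ valuation
vectors, which is a finite linear program, and allocate the item as the solution
prescribes. Ties between solutions are broken by a fixed measurable rule that
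depends only on the empirical distribution. Let $\bar x$ be the result of
averaging this rule over the samples.

\begin{theorem}\label{thm:learning}
For every $\sigma$-spread instance and all $\lambda\ge0$, $\bar x$ is a policy
with $\Envy_i(\bar x)\le\lambda_i$ for all $i$, and
\[
W(\bar x)\ge\OPT(\lambda)-C\Big(\frac{\log n}{\sigma^2p_{\min}\,m}\Big)^{1/4},
\]
where $C$ is an absolute constant.
\end{theorem}

With equal quotas, $O(n\log n/(\sigma^2\zeta^4))$ samples suffice for a welfare
loss of $\zeta$. This includes $\lambda=0$, where there may be no policy that
satisfies the envy constraints strictly. Exact feasibility is a simple
consequence of exchangeability. The substance is that sampling noise cannot make
the empirical problem much more restrictive than the true one.

\section{Incentives}\label{sec:incentives}

We now let valuations be private. Recipient $i$ draws her valuation,
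independently of the others, from a known prior with finite support. A
\emph{mechanism} maps each profile of reported types to a policy. The
\emph{regret} $r_i(v)$ is the most that recipient $i$ with valuation $v$ can add
to her expected utility $u_{ii}$ by misreporting, when the others report
truthfully. The mechanism is \emph{Bayesian incentive compatible} (BIC) if all
regrets are zero. Write $\sigma(v)$ for the spread of $v$.

\begin{theorem}\label{thm:bic}
Suppose that every quota is at most $1/2$. Given any mechanism, let
$\eta=\sum_ip_i\,\E[r_i(v_i)/\sigma(v_i)]$. There is a BIC mechanism whose
expected welfare is at most $7\sqrt\eta$ below that of the given mechanism under
truthful reports. It uses no payments, and it meets all quotas and allocates all
items at every profile of reports.
\end{theorem}

Regret is the envy that one type of a recipient feels toward her other types. We
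therefore run the market of Lemma~\ref{lem:market} among the types of each
recipient. Only the average regret has to be small, and types may be arbitrarily
close to one another.

\section{Limitations and Future Directions}

Theorems~\ref{thm:welfare} and~\ref{thm:individual} are tight up to absolute
constants, which we have not optimized. We do not claim that the rates in
Theorems~\ref{thm:learning} and~\ref{thm:bic} are optimal. The constraints in
Theorem~\ref{thm:learning} hold in expectation over the samples as well as the
item. Lemma~\ref{lem:market} is an existence argument, and we have not studied
how to carry out Theorem~\ref{thm:bic} efficiently from sample access to the
priors.

Theorem~\ref{thm:bic} makes incentives exact, but it need not preserve exact
envy-freeness at each profile. It would be interesting to repair both at once,
and to know what remains true for dominant strategies.

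\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Lemma~\ref{lem:market}}
\begin{proof}
Give bundle $j$ a price $y_j\in[0,2]$. Put $\bar y_j=\min\{y_j,1\}$ and
\[
b_j=\rho(1-\bar y_j),\qquad
\theta_j=\begin{cases}1-\rho y_j,&y_j\le1,\\(1-\rho)(2-y_j),&y_j\ge1.\end{cases}
\]
These are continuous in $y_j$, and $0\le\theta_j\le1-\rho\bar y_j$.

\emph{Equilibrium.} Map a pair $(y,q)$ to the set of pairs $(y',q')$ such that
row $i$ of $q'$ is a probability vector supported on the maximizers of $S_{ij}$,
and $y'_j$ maximizes $y'_j(\theta_jD_j-\kappa p_j)$ over $[0,2]$. Here $S$,
$\theta$ and $D$ are computed from $(y,q)$. This correspondence has closed graph
and nonempty convex values, so it has a fixed point $(y,q)$. Property (i) holds
there. If $\theta_jD_j>\kappa p_j$, then $y_j=2$ and $\theta_j=0$, a
contradiction. This proves (ii). If $\theta_jD_j<\kappa p_j$, then $y_j=0$.
Since $y_j>0$ implies $\theta_j<1$, we obtain
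\begin{equation}\label{eq:clear}
y_j>0\quad\Longrightarrow\quad\theta_jD_j=\kappa p_j\ \text{ and }\ D_j>\kappa p_j .
\end{equation}

\emph{Nobody buys far above the price of her own bundle.} We claim that
\begin{equation}\label{eq:step}
q_{ij}>0\quad\Longrightarrow\quad\bar y_j-\bar y_i\le\eta_i/\rho .
\end{equation}
We may assume $\bar y_j>\bar y_i$. Then $j\ne i$ and $\theta_i=1-\rho\bar y_i$.
Using $M_i\ge0$ and $w_{ii}+\lambda_i\ge M_i-\eta_i(\sigma_i+M_i)$, we have
\begin{align*}
S_{ij}&\le(1-\rho\bar y_j)M_i+\rho(1-\bar y_j)\sigma_i,\\
S_{ii}&\ge(1-\rho\bar y_i)M_i+\rho(1-\bar y_i)\sigma_i-\eta_i(\sigma_i+M_i).
\end{align*}
Now $S_{ij}\ge S_{ii}$ gives~\eqref{eq:step} after division by
$\rho(\sigma_i+M_i)$.

\emph{Property (iii).} Let $\kappa=1$. If $\theta_j<1$, then $y_j>0$ and
$D_j>p_j$, which gives the first inequality. By~\eqref{eq:step},
\[
\sum_j(D_j-p_j)\bar y_j=\sum_{i,j}p_iq_{ij}(\bar y_j-\bar y_i)\le\bar\eta/\rho .
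\]
By~\eqref{eq:clear}, every term on the left is nonnegative, and a term with
$y_j\ge1$ equals $D_j(1-\theta_j)$. So the bundles with $y_j\ge1$ contribute at
most $\bar\eta/\rho$ to $\beta$. The others have $1-\theta_j\le\rho$ and
contribute at most $\rho$, because $\sum_jD_j=1$.

\emph{Property (iv).} It suffices to show that all prices are below $1$. Suppose
not. Then $A(s)=\{j:\bar y_j\ge s\}$ is nonempty for every $s\le1$. Write $p(A)$
and $D(A)$ for sums over $A$. By~\eqref{eq:clear},
\begin{equation}\label{eq:level}
D(A(s))>\kappa\,p(A(s))\qquad\text{for }0<s\le1 .
\end{equation}
So some $i\notin A(s)$ buys a bundle in $A(s)$, and~\eqref{eq:step} gives
$s\in(\bar y_i,\bar y_i+\eta_i/\rho]$. These intervals cover $(0,1]$, whence
$\sum_i\eta_i\ge\rho$. Thus the first condition in (iv) fails.

Next put $h=\eta_{\max}/\rho$. By~\eqref{eq:step}, all buyers of bundles in
$A(s)$ lie in $A(s-h)$. So~\eqref{eq:level} gives
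$p(A(s-h))\ge\kappa\,p(A(s))$. Apply this at $s=1,1-h,\dots,1-(k-1)h$, where
$k=\lceil1/h\rceil$. All these values are positive, and we get
$1\ge\kappa^kp_{\min}\ge\kappa^{1/h}p_{\min}$. Thus the second condition fails
too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}
\begin{proof}
If all $\eta_i$ vanish, take $x'=x$. If the bound to be proved is at least $1$,
take the uniform lottery and $\ell_i=1$. Assume that neither is the case.

Put $w_{ij}=u_{ij}(x)-o_i=\E[v_i(x_j-1)]$. Then $\sum_jp_jw_{ij}=0$, so
$M_i\ge0$, and the numbers $\eta_i$ of Lemma~\ref{lem:market} are those
of~\eqref{eq:eta}. Apply the lemma with $\rho$ and $\kappa$ to be chosen. Define
\[
d_i=\sum_jq_{ij}\big(\theta_j(x_j-1)+b_jz_i\big),\qquad
\bar d=\sum_ip_id_i,\qquad
x'_i=1+\frac{d_i-\bar d}{Z},
\]
where $Z=\kappa+\beta+2\rho\ge1$.

\emph{Feasibility.} Clearly $\sum_ip_ix_i'=1$. Each $d_i$ has mean zero, so
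$\E[x_i']=1$. Pointwise, $d_i\ge-1-\rho$. By (ii) and $\sum_jp_jx_j=1$,
\begin{equation}\label{eq:dbar}
\bar d\le\sum_j\theta_jD_jx_j-(1-\beta)+\rho\le\kappa-1+\beta+\rho=Z-1-\rho .
\end{equation}
Hence $d_i-\bar d\ge-Z$, and $x'_i\ge0$.

\emph{Envy.} Let $V_i=\max_jS_{ij}$. By~\eqref{eq:reward}, for every $k$,
\[
\E[v_id_k]\le\sum_jq_{kj}(\theta_jw_{ij}+b_j\sigma_i)\le V_i .
\]
By~\eqref{eq:reward} and (i),
$\E[v_id_i]=V_i-q_{ii}\theta_i\lambda_i\ge V_i-\theta_i\lambda_i$. Since
$x'_k-x'_i=(d_k-d_i)/Z$, we get $\Envy_i(x')\le\lambda_i$.

\emph{Utility.} We have
$\E[v_id_i]\ge S_{ii}-\theta_i\lambda_i\ge\theta_i(u_{ii}(x)-o_i)$.
Using~\eqref{eq:dbar} and $v_i\ge0$,
\[
Z\,u_{ii}(x')=Zo_i+\E[v_id_i]-\E[v_i\bar d]
\ge(1+\rho)o_i+\theta_i(u_{ii}(x)-o_i)\ge\theta_iu_{ii}(x).
\]
We can therefore take $\ell_i=1-\theta_i/Z$, which satisfies
\begin{equation}\label{eq:loss}
\ell_i\le Z-\theta_i=(1-\theta_i)+(\kappa-1)+\beta+2\rho .
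\end{equation}

\emph{Choice of parameters.} In each case $\rho<1$, because the bound to be
proved is below $1$.

For (a), take $\kappa=1$ and $\rho=\sqrt{\bar\eta/2}$. By~\eqref{eq:loss} and
(iii),
$\sum_ip_i\ell_i\le4\rho+2\bar\eta/\rho=4\sqrt{2\bar\eta}\le6\sqrt{\bar\eta}$.

For (b), let $r=\sqrt{\eta_{\max}\log_2(1/p_{\min})}<1/4$, and take $\rho=r/2$
and $\kappa=1+2r$. Since $1+2r>2^{2r}$, we have
$\kappa^{\rho/\eta_{\max}}>2^{r^2/\eta_{\max}}=1/p_{\min}$. By (iv), both
$1-\theta_i$ and $\beta$ are at most $\rho$. So $\ell_i\le2r+4\rho=4r$.

For (c), take $\kappa=1$ and $\rho=\frac54\sum_i\eta_i$. Again (iv) applies, and
$\ell_i\le4\rho=5\sum_i\eta_i$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:welfare} and~\ref{thm:individual}}

The upper bounds follow from Theorem~\ref{thm:repair}. Indeed, a policy within
the budgets $\lambda+\epsilon$ has $\eta_i\le\epsilon/\sigma$ for all $i$, and
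$W(x)-W(x')\le\sum_ip_i\ell_i$ when values lie in $[0,1]$.

For the lower bounds, split the recipients into groups $0,1,\dots,L+1$, where
group $k$ has total quota $P_k>0$. There are item types $0,1,\dots,L+1$, and
type $k$ has probability $P_k$. Let $x^\circ$ be the policy that shares type $k$
among group $k$ in proportion to quotas. Put $T_k=\sum_{l>k}P_l$.

\begin{lemma}\label{lem:chain}
Suppose that $L\ge2$, that $1/4\le P_0\le3/4$, and that
$T_k\ge(1+t)T_{k+1}$ for $1\le k<L$, where $t>0$. Let $a=24\sigma\le1/60$ and
\[
\delta=\min\big\{1,\;tL/2,\;2L\epsilon/a,\;2\sqrt{tL\epsilon/a}\big\}.
\]
There are valuations in $[0,1]$, all of spread at least $\sigma$, with the
following properties.
\begin{enumerate}
\item[(i)] Under $x^\circ$, all envy is at most $\epsilon$, and the members of
group $L+1$ have utility $1$.
\item[(ii)] No policy gives any recipient more than $\delta/320$ above her
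utility under $x^\circ$.
\item[(iii)] Under every envy-free policy, the quota-weighted average utility of
group $L+1$ is at most $1-\delta/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le k\le L$, define a function $g_k$ on item types by $g_k(0)=0$,
$g_k(1)=2L$ and
\begin{equation}\label{eq:incr}
g_k(j+1)-g_k(j)=\delta+\max\{1-T_k/T_j,\,-1\}\qquad(1\le j\le L).
\end{equation}
These increments lie in $[-1,2]$, so $L\le g_k(j)\le4L$ for $j\ge1$. Members of
group $k$ have the valuation $ag_k/(4L)$. Group $0$ values type $0$ at $1$ and
all other types at $0$. Group $L+1$ values type $0$ at $0$, types $1,\dots,L$ at
$1/2$, and type $L+1$ at $1$.

For each of these valuations, the value of type $0$ and the mean value of the
other types differ by at least $a/4$. Its spread is therefore at least
$P_0(1-P_0)a/4\ge3a/64\ge\sigma$.

\emph{Properties (i) and (ii).} Groups $0$ and $L+1$ receive their favorite
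types under $x^\circ$. Fix $1\le k\le L$. The function $g_k$ increases up to
type $k$. For $j=k+r$ with $r\ge0$, we have $T_k/T_j\ge1+tr$. As $\delta\le1$,
the increment~\eqref{eq:incr} is then at most $(\delta-tr)^+$. Summing over $r$,
\begin{equation}\label{eq:G}
\max_jg_k(j)-g_k(k)\le G:=\delta+\frac{\delta^2}{2t}.
\end{equation}
So a recipient's envy under $x^\circ$, and her gain under any other policy, are
both at most $aG/(4L)$. The last two terms in the definition of $\delta$ give
$aG/(4L)\le\epsilon$. Also $L\ge2$ and $\delta\le tL/2$ give $G\le3L\delta/4$,
so $aG/(4L)\le3a\delta/16\le\delta/320$.

\emph{Property (iii).} Fix an envy-free policy. Let $\nu_k$ be the distribution
of the types received by group $k$, and let $f=1-\nu_{L+1}(\{L+1\})$. For a
function $\psi$ on types, write $\Delta_k\psi=\int\psi\,d\nu_k-\psi(k)$. All
items are allocated, so
\begin{equation}\label{eq:conserve}
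\sum_{k=0}^{L+1}P_k\Delta_k\psi=0 .
\end{equation}
For $1\le k\le L$, averaging the envy constraints from group $k$ toward group
$k+1$ gives $\int g_k\,d\nu_k\ge\int g_k\,d\nu_{k+1}$. Since
$g_k(k+1)-g_k(k)=\delta$, this reads
$\Delta_kg_k-\Delta_{k+1}g_k\ge\delta$. Summing over $k$,
\begin{equation}\label{eq:telescope}
L\delta\le\Delta_1g_1+\sum_{k=2}^L\Delta_k(g_k-g_{k-1})-\Delta_{L+1}g_L .
\end{equation}
We have $\Delta_1g_1\le G\le3L\delta/4$ by~\eqref{eq:G}, and
$-\Delta_{L+1}g_L\le4Lf$.

To bound the middle sum, define $\phi(0)=\phi(1)=0$ and
$\phi(j+1)-\phi(j)=1/T_j$ for $1\le j\le L$. The function $g_k-g_{k-1}$ vanishes
at types $0$ and $1$. By~\eqref{eq:incr}, its increment from $j$ to $j+1$ is at
most $(T_{k-1}-T_k)/T_j=P_k/T_j$. Equality holds for $j\le k-1$, where neither
maximum is attained at $-1$. Hence $g_k-g_{k-1}\le P_k\phi$, with equality at
type $k$, and so $\Delta_k(g_k-g_{k-1})\le P_k\Delta_k\phi$. Both $\Delta_0\phi$
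and $\Delta_1\phi$ are nonnegative. By~\eqref{eq:conserve}, the middle sum is
therefore at most
\[
-P_{L+1}\Delta_{L+1}\phi\le P_{L+1}\,f\,\phi(L+1)\le Lf,
\]
where we used $T_j\ge P_{L+1}$ for $j\le L$. Now~\eqref{eq:telescope} gives
$L\delta/4\le5Lf$, that is, $f\ge\delta/20$. The average utility of group $L+1$
is at most $1-f/2\le1-\delta/40$.
\end{proof}

Note that $\delta=\Theta(\min\{1,tL,L\eta,\sqrt{tL\eta}\})$ with absolute
constants, where $\eta=\epsilon/\sigma$.

\begin{proof}[Lower bound in Theorem~\ref{thm:welfare}]
Put $\lceil n/4\rceil$ recipients in each of the groups $0$ and $L+1$, and one
recipient in every other group. For $n\ge6$ we have
$L=n-2\lceil n/4\rceil\ge n/3\ge2$ and $P_0=P_{L+1}\in[1/4,1/3]$.
Lemma~\ref{lem:chain} applies with $t=1/n$, and
$\delta=\Omega(\min\{1,\sqrt\eta,n\eta\})$. By (i),
$\OPT(\epsilon)\ge W(x^\circ)$. By (ii) and (iii),
\[
\OPT(0)\le W(x^\circ)+\frac{\delta}{320}-\frac14\cdot\frac{\delta}{40}
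=W(x^\circ)-\frac{\delta}{320}.\qedhere
\]
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:individual}]
For $n<3000$ the previous instance suffices, since $n\eta\ge1$ and $\log n$ is
bounded. For $n\ge3000$, put
\[
B=\lceil\sqrt n\rceil,\qquad K=\lfloor(\ln n)/8\rfloor\ge1,\qquad
t=1/B,\qquad L=BK .
\]
Define integers $N_L=B$ and $N_k=\lceil(1+t)N_{k+1}\rceil$ for $1\le k<L$. Since
$tN_{k+1}\ge1$, we have $N_k\le(1+2t)N_{k+1}$. Hence
$N_1\le Be^{2K}\le Bn^{1/4}<\lfloor n/2\rfloor$. Put $N_0=\lfloor n/2\rfloor$,
and choose the group sizes so that $T_k=N_k/n$ for $0\le k\le L$.

Lemma~\ref{lem:chain} applies. Here $tL=K$, and $\eta\ge1/n$ gives
$L\eta\ge K\sqrt\eta\ge\sqrt{K\eta}$. So
$\delta=\Omega(\min\{1,\sqrt{\eta\log n}\})$. The claim follows from (i) and
(iii), with $x=x^\circ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}
\begin{proof}
Let $\hat\E$ be the average over the $m$ pooled items. Let $x^S$ be the selected
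solution of the empirical problem and $\widehat\OPT$ its value. The pooled items
are exchangeable, so
\[
\E[\psi\,\bar x_j]=\E\big[\hat\E[\psi\,x^S_j]\big]
\qquad\text{for }\psi\in\{1,v_1,\dots,v_n\}.
\]
The quotas and the constraints $u_{ij}-u_{ii}\le\lambda_i$ are linear in these
quantities, and they hold for every sample. Hence $\bar x$ is feasible
for~\eqref{eq:opt}, and $W(\bar x)=\E[\widehat\OPT]$.

Fix any policy $x$ that is feasible for the true problem, and write
$u_{ij}=u_{ij}(x)$. Let $\xi$ be the maximum of
$|\hat\E[\psi x_j]-\E[\psi x_j]|$ over all $j$ and over the $2n+1$ functions
$\psi$ of the form $1$, $v_i$ or $(v_i-o_i)^+$. Define
\[
\hat x_j=\frac{x_j+1+\xi-\hat\E[x_j]}{1+\xi}.
\]
The constant $1+\xi-\hat\E[x_j]$ lies in $[0,2\xi]$, and
$\sum_jp_j\hat\E[x_j]=1$. It follows that $\hat x$ is a policy for the empirical
distribution, and that
\[
u_{ij}-\xi\le(1+\xi)\,\hat\E[v_i\hat x_j]\le u_{ij}+3\xi .
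\]
So the empirical envy of $i$ under $\hat x$ is at most $\lambda_i+4\xi$, and the
empirical welfare is at least $W(x)-2\xi$. Since $\sum_jp_jx_j=1$, the empirical
means of $v_i$ and $(v_i-o_i)^+$ are within $\xi$ of the true means. Every
empirical spread is therefore at least $\sigma-2\xi$.

If $\xi\le\sigma/4$, the empirical relative violations of $\hat x$ are at most
$8\xi/\sigma$. Theorem~\ref{thm:repair}(a) then gives
\[
\widehat\OPT\ge W(x)-2\xi-6\sqrt{8\xi/\sigma}\ge W(x)-18\sqrt{\xi/\sigma}.
\]
If $\xi>\sigma/4$, the last expression is negative, so it is again a lower bound
on $\widehat\OPT$.

We may assume $mp_{\min}\ge\log n$, since otherwise the theorem is trivial. The
functions $\psi x_j$ take values in $[0,1/p_{\min}]$ and have second moments at
most $1/p_{\min}$. Proposition~\ref{prop:bernstein} gives
$\E\xi=O(\sqrt{\log n/(mp_{\min})})$. We conclude by Jensen's inequality and by
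taking the supremum over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bic}}
\begin{proof}
If $\eta=0$, keep the given mechanism. If $7\sqrt\eta\ge1$, always use the
uniform lottery. Otherwise put $\rho=\sqrt\eta<1/7$.

\emph{A market for each recipient.} Fix $i$. Her type $\tau$ has prior
probability $\mu_\tau>0$, valuation $v^\tau$, spread $\sigma_\tau$ and reward
$z_\tau$. Let $U_{\tau j}$ be the expected utility of type $\tau$ in the given
mechanism when she reports $j$ and the others are truthful. Put
$O_\tau=\sum_j\mu_jU_{\tau j}\ge0$ and $w_{\tau j}=U_{\tau j}-O_\tau$, so that
$\max_jw_{\tau j}\ge0$. Apply Lemma~\ref{lem:market} to $w$, with weights $\mu$,
zero budgets and $\kappa=1$. By (iii),
\begin{equation}\label{eq:bicbeta}
\sum_\tau\mu_\tau(1-\theta_\tau)\le\beta
\le\rho+\frac1\rho\,\E\Big[\frac{r_i(v_i)}{\sigma(v_i)}\Big].
\end{equation}
Define
\begin{align*}
Q_{\tau j}&=\frac{1}{1+\beta}\Big(q_{\tau j}\theta_j
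+\Big(1-\sum_lq_{\tau l}\theta_l\Big)\mu_j+(\mu_j-\theta_jD_j)\Big),\\
h_i(\tau)&=\frac{1-3\rho}{1+\beta}\Big(\sum_jq_{\tau j}b_j\Big)z_\tau .
\end{align*}
The entries of $Q$ are nonnegative by (ii). Using $\sum_j\theta_jD_j=1-\beta$,
we see that its rows sum to $1$ and that $\sum_\tau\mu_\tau Q_{\tau j}=\mu_j$.
The function $h_i(\tau)$ has mean zero and absolute value at most $\rho$.

\emph{The mechanism.} Given reports $\tau_1,\dots,\tau_n$, independently draw a
surrogate $j_i$ from row $\tau_i$ of recipient $i$'s matrix $Q$. Let $x$ be the
output of the given mechanism on $(j_1,\dots,j_n)$. Return the expectation over
the surrogates of
\[
x'_i=(1-3\rho)x_i+3\rho+h_i(\tau_i)-\sum_{k\ne i}\frac{p_k}{1-p_k}\,h_k(\tau_k).
\]
All quotas are at most $1/2$, so the last sum is at most $2\rho$ in absolute
value, and $x'_i\ge0$. Each $x'_i$ has mean one. The terms involving $h$ cancel
in $\sum_ip_ix'_i$. So $x'$ is a policy.

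\emph{Incentives.} If the others are truthful, their surrogates are independent
and distributed according to their priors. When type $\tau$ of recipient $i$
reports $\tau'$, her expected utility is therefore
\[
\frac{1-3\rho}{1+\beta}\Big(O_\tau+\sum_jq_{\tau'j}
\big(\theta_jw_{\tau j}+b_j\E[v^\tau z_{\tau'}]\big)\Big)+\Gamma_\tau ,
\]
where
\[
\Gamma_\tau=\frac{1-3\rho}{1+\beta}\sum_j(\mu_j-\theta_jD_j)U_{\tau j}
+\E\Big[v^\tau\Big(3\rho-\sum_{k\ne i}\frac{p_k}{1-p_k}h_k(\tau_k)\Big)\Big]
\]
is nonnegative and does not depend on $\tau'$. By~\eqref{eq:reward}, the sum
that involves $\tau'$ is at most $\max_jS_{\tau j}$. By (i), equality holds for
$\tau'=\tau$. So the mechanism is BIC.

\emph{Welfare.} We have
$O_\tau+\max_jS_{\tau j}\ge O_\tau+\theta_\tau w_{\tau\tau}
\ge\theta_\tau U_{\tau\tau}$. A truthful type $\tau$ thus receives at least
$(1-3\rho)\theta_\tau U_{\tau\tau}/(1+\beta)$. Since $U_{\tau\tau}\le1$, she
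loses at most $3\rho+(1-\theta_\tau)+\beta$. Average over $\tau$
using~\eqref{eq:bicbeta}, and then over $i$ with weights $p_i$. The total loss
is at most $5\rho+2\eta/\rho=7\sqrt\eta$.
\end{proof}

\end{document}
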